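\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\n}{\mathcal{N}}

\title{A Short Proof that a Bethe Equilibrium is Easy to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief Propagation (BP) need not converge, but Shin showed that a projected gradient algorithm for the Bethe free energy finds an $\varepsilon$-approximate BP fixed-point in $2^{O(\Delta)}n^2\varepsilon^{-4}\log^3(n\varepsilon^{-1})$ iterations. His result covers binary pairwise models with $n$ variables, maximum degree $\Delta$ and potentials between two positive constants. The main step of his proof keeps the iterates away from the boundary of the domain.

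We give a short proof, for the same algorithm, that does without this step. The Bethe free energy is singular only through one entropy term per node, and coordinates stopped at the boundary do no harm to the BP equation. The resulting bound is $O(|E|^2\varepsilon^{-4})$ iterations on a graph with $|E|$ edges, so the algorithm runs in polynomial time without any restriction on the degree.
\end{abstract}

\section{Introduction}

A graphical model describes a joint distribution as a product of local factors. Belief Propagation (BP) is a widely used heuristic for estimating its marginal probabilities. It repeatedly applies a map $f$ to a vector $m$ of messages, and on graphs with cycles this iteration may oscillate forever. Yedidia, Freeman and Weiss \cite{YFW} identified the fixed-points of $f$ with the stationary points of the Bethe free energy, which suggests finding them by optimization. The resulting computational question is the following.
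\begin{itemize}
\item[$\mathcal Q$.] Can a deterministic algorithm find messages $m$ that agree with $f(m)$ up to a factor $1\pm\varepsilon$ in every coordinate, in time polynomial in $1/\varepsilon$ and the size of the model?
\end{itemize}

Convergent alternatives to BP were designed by Welling and Teh \cite{WT} and by Yuille \cite{Yuille}, without running-time bounds. Chandrasekaran et al.\ \cite{CCGSS} obtained a polynomial bound for independent sets of sparse graphs. Shin \cite{Shin} then answered $\mathcal Q$ for all binary pairwise models with potentials between two positive constants and maximum degree $O(\log n)$. For attractive models more is known: Weller and Jebara \cite{WJ14} approximate the global optimum of the Bethe free energy on any graph, and Koehler \cite{Koehler} proves fast convergence of BP itself for ferromagnetic Ising models.

The obstacle to a routine analysis is that the derivatives of the Bethe free energy blow up at the boundary of its domain. The remedy in \cite{CCGSS,Shin}, and in the more recent work of Khoo, Tang and Toh \cite{KTT}, is to prove that the relevant points stay away from the boundary. In \cite{Shin} this distance is exponentially small in the maximum degree, which is the source of the degree restriction.

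\subsection{Our Contribution}

We give a simpler proof of the main theorem of \cite{Shin} (Theorem 2 there). The algorithm is unchanged, and the conclusion is stronger.
\begin{itemize}
\item[$\mathcal A$.] If the potentials of a binary pairwise model on $G=(V,E)$ take values in $[1/|\psi|,|\psi|]$, then Shin's algorithm finds an $\varepsilon$-approximate BP fixed-point in $O(|\psi|^{24}|E|^2\varepsilon^{-4})$ iterations.
\end{itemize}
We are not aware of an earlier polynomial bound for general models of unbounded degree.

The algorithm maintains a marginal $y_v$ at each node and derives messages from these marginals. Our proof rests on two observations, each a computation on a single edge.
\begin{itemize}
\item[$\circ$] A small gradient is more than the problem requires. It suffices that $y_v$ be \emph{additively} close to the BP estimate $b_v$ formed from the messages (Lemma \ref{lem:convert}). If the projection stops $y_v$ near $0$, then $0<b_v<y_v$, so this is automatic, and likewise near $1$.
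\item[$\circ$] The logarithms of the messages have bounded derivatives on the whole domain (Lemma \ref{lem:key}). The algorithm's own projection therefore controls the Hessian well enough.
\end{itemize}
The confinement lemma \cite[Lemma 3]{Shin}, with its three boundary estimates, is no longer needed. What remains is the textbook ascent inequality for a projected gradient step \cite{Nesterov}, which we rederive. The same inequality absorbs rounding errors, so there is also no need to compare a rounded trajectory with the exact one.

Several ingredients are borrowed. The elimination of the edge marginals is due to Welling and Teh \cite{WT}. The formula for the messages, the bound on their range and the plan of summing a Taylor inequality are in \cite{Shin}. Weller and Jebara \cite{WJ13} computed the Hessian in closed form and bounded it on a box away from the boundary; our formula \eqref{eq:derivs} is a form of theirs with the singular term removed. The proofs below use only calculus and no result of these papers.

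\subsection{Organization}

Section \ref{sec:models} fixes notation and states the criterion for an approximate fixed-point, which is verified in Appendix \ref{sec:app}. Section \ref{sec:alg} contains the algorithm, the proof of its running time and its finite-precision version.

\section{Graphical Models}\label{sec:models}

Let $G=(V,E)$ be a graph with $n$ nodes. We write $\n(v)$ for the neighborhood of $v$, $d_v$ for its degree and $\Delta$ for the maximum degree. Isolated nodes carry no messages, so we discard them and assume $d_v\ge1$. The model is the distribution on $\{0,1\}^V$ proportional to
$$\prod_{v\in V}\psi_v(x_v)\prod_{(u,v)\in E}\psi_{u,v}(x_u,x_v),$$
where the potentials are positive and $\psi_{v,u}(j,i)=\psi_{u,v}(i,j)$. Let $|\psi|$ be the least number such that all their values lie in $[1/|\psi|,|\psi|]$, and put
$$K:=|\psi|^4,\qquad
\lambda_{u,v}:=\frac{\psi_{u,v}(0,0)\,\psi_{u,v}(1,1)}{\psi_{u,v}(0,1)\,\psi_{u,v}(1,0)},\qquad
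\Psi^{(v)}:=\ln\frac{\psi_v(1)}{\psi_v(0)}+\sum_{u\in\n(v)}\ln\frac{\psi_{u,v}(0,1)}{\psi_{u,v}(0,0)}.$$
Then $|\Psi^{(v)}|\le d_v\ln K$ and $1/K\le\lambda_{u,v}\le K$. The latter gives
\begin{equation}\label{eq:K}
\frac{|\lambda_{u,v}-1|}{\min\{1,\lambda_{u,v}\}}~\le~K.
\end{equation}

\subsection{Belief Propagation}

BP keeps a number $m_{u\to v}>0$ for each orientation of each edge. Its update replaces $m_{u\to v}$ by
$$m'_{u\to v}:=f_{u\to v}\Bigg(\prod_{w\in\n(u)\setminus v}m_{w\to u}\Bigg),\qquad
f_{u\to v}(x):=\frac{\psi_{u,v}(0,1)\psi_u(0)+\psi_{u,v}(1,1)\psi_u(1)\,x}{\psi_{u,v}(0,0)\psi_u(0)+\psi_{u,v}(1,0)\psi_u(1)\,x}.$$

\begin{definition}[\cite{Shin}]
The messages form an $\varepsilon$-approximate BP fixed-point if $|m_{u\to v}/m'_{u\to v}-1|\le\varepsilon$ for every oriented edge $u\to v$.
\end{definition}

We always take $\varepsilon\in(0,1)$, so it is enough to have $|\ln(m_{u\to v}/m'_{u\to v})|\le\varepsilon/2$. Define the rescaled messages, the field at $v$ and the BP estimate of $\Pr(x_v=1)$ by
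\begin{equation}\label{eq:field}
\mu_{u\to v}:=\frac{\psi_{u,v}(0,0)}{\psi_{u,v}(0,1)}\,m_{u\to v},\qquad
h_v:=\Psi^{(v)}+\sum_{u\in\n(v)}\ln\mu_{u\to v},\qquad
b_v:=\frac{e^{h_v}}{1+e^{h_v}}.
\end{equation}

\subsection{Bethe Approximation}\label{sec:bethe}

Let $\by=[y_v]\in(0,1)^n$ be a vector of node marginals. Fix an edge $(u,v)$ and abbreviate $p=y_u$, $q=y_v$, $\lambda=\lambda_{u,v}$. A distribution of $(x_u,x_v)$ with these marginals has the form
$$\tau_{11}=\xi,\qquad\tau_{10}=p-\xi,\qquad\tau_{01}=q-\xi,\qquad\tau_{00}=1-p-q+\xi.$$
On the interval of $\xi$ where all four entries are positive, $\ln\frac{\tau_{00}\tau_{11}}{\tau_{01}\tau_{10}}$ has positive derivative and runs from $-\infty$ to $\infty$. So exactly one $\xi$ in this interval satisfies
\begin{equation}\label{eq:odds}
\tau_{00}\,\tau_{11}=\lambda\,\tau_{01}\,\tau_{10},
\end{equation}
and it is a smooth function of $(p,q)$. The messages \emph{induced by} $\by$ are given, in rescaled form, by
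\begin{equation}\label{eq:induced}
\mu_{u\to v}:=\frac{q\,\tau_{00}}{(1-q)\,\tau_{01}},\qquad
\mu_{v\to u}:=\frac{p\,\tau_{00}}{(1-p)\,\tau_{10}}.
\end{equation}
From $q=\tau_{01}+\tau_{11}$, $1-q=\tau_{00}+\tau_{10}$ and \eqref{eq:odds}, we see that $\mu=\mu_{u\to v}$ satisfies
\begin{equation}\label{eq:two}
(1-q)\,\mu=\tau_{00}+\lambda\tau_{10},\qquad q\,\lambda/\mu=\tau_{11}+\lambda\tau_{01}.
\end{equation}
In particular, $\mu$ and $\lambda/\mu$ are weighted averages of $1$ and $\lambda$.

Through \eqref{eq:field}, the quantities $h_v$ and $b_v$ are now functions of $\by$, and so is
\begin{equation}\label{eq:g}
g_v(\by)~:=~h_v-\ln\frac{y_v}{1-y_v}~=~\ln\frac{b_v}{1-b_v}-\ln\frac{y_v}{1-y_v}.
\end{equation}
The system $g(\by)=0$ is the Bethe equation with the edge marginals eliminated \cite{WT,Shin}. It says that $b_v=y_v$ for all $v$. The next lemma shows that additive accuracy in this equation gives multiplicative accuracy in the messages.

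\begin{lemma}\label{lem:convert}
For every $\by\in(0,1)^n$, the induced messages satisfy
$$\left|\ln\frac{m_{u\to v}}{m'_{u\to v}}\right|~\le~K\,|y_u-b_u|\qquad\text{for every oriented edge }u\to v.$$
\end{lemma}

The reason is that $m_{u\to v}$ and $m'_{u\to v}$ are the values of one linear fractional function at $y_u$ and at $b_u$. Appendix \ref{sec:app} gives the calculation.

\section{Algorithm for Computing BP Fixed-Points}\label{sec:alg}

Let $\delta_t:=0.1\,t^{-1/4}$ and $D_t:=[\delta_t,1-\delta_t]^n$. The projection $[\cdot]_t$ onto $D_t$ moves each coordinate to the nearest point of $[\delta_t,1-\delta_t]$. In our notation, Algorithm A of \cite{Shin} reads as follows.

\medskip\noindent{\bf Algorithm A}\smallskip\hrule
\begin{itemize}
\item[1.] Start from $y_v(1)=1/2$ for all $v$, and repeat Steps 2 and 3 for $t=1,2,\dots$
\item[2.] Set $\by(t+1):=\big[\,\by(t)+g(\by(t))/\sqrt t\,\big]_t$.
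\item[3.] If the messages induced by $\by(t)$ form an $\varepsilon$-approximate BP fixed-point, output them and stop.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{thm:main}
Algorithm A stops within $O(|\psi|^{24}|E|^2\varepsilon^{-4})$ iterations, where the implied constant is absolute.
\end{theorem}

Since $|E|\le\Delta n/2$, this implies the bound $(|\psi|+2)^{O(\Delta)}n^2\varepsilon^{-4}\log^3(n\varepsilon^{-1})$ of \cite[Theorem 2]{Shin}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $R:=4K|E|$. We first show that Algorithm A ascends a well-behaved function $F$. Up to a constant, $-F$ is the Bethe free energy of \cite{WT}, but we never need a formula for it.

\begin{lemma}\label{lem:key}
There is a smooth function $F$ on $(0,1)^n$ with $\nabla F=g$ and $\sup F-\inf F\le R$, whose Hessian has operator norm at most $R/2+2/\delta_t$ on $D_t$, for every $t$.
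\end{lemma}

\begin{proof}
Fix an edge, with the notation of Section \ref{sec:bethe}. Subtracting and adding the identities \eqref{eq:two} gives
\begin{align}
(1-q)\mu-q\lambda/\mu&~=~1-p-q+\lambda(p-q),\label{eq:quad}\\
S~:=~(1-q)\mu+q\lambda/\mu&~=~\tau_{00}+\tau_{11}+\lambda(\tau_{01}+\tau_{10})~\ge~\min\{1,\lambda\}.\notag
\end{align}
Differentiating \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:derivs}
\frac{\partial\ln\mu}{\partial p}=\frac{\lambda-1}{S},\qquad
\frac{\partial\ln\mu}{\partial q}=\frac{(\mu-1)-(\lambda-\lambda/\mu)}{S}.
\end{equation}
Both $\mu-1$ and $\lambda-\lambda/\mu$ lie between $0$ and $\lambda-1$. Hence, by \eqref{eq:K}, both derivatives have absolute value at most $K$.

The first derivative in \eqref{eq:derivs} equals $\partial h_v/\partial y_u$, and it is unchanged when $u$ and $v$ are exchanged. So the Jacobian of $h=[h_v]$ is symmetric, and as the cube is convex, $h=\nabla\Phi$ for some smooth $\Phi$. The operator norm of this symmetric matrix is at most its largest absolute row sum, which is at most $2K\Delta\le R/2$. Let
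$$F(\by):=\Phi(\by)+\sum_{v\in V}H(y_v),\qquad H(x):=-x\ln x-(1-x)\ln(1-x).$$
Then $\nabla F=g$, and the Hessian bound follows from $|H''(x)|=\frac1x+\frac1{1-x}$. Finally, $|h_v|\le2d_v\ln K$ and $0\le H\le\ln2$, so $F$ varies by at most $\sum_v(2d_v\ln K+\ln2)\le\sum_v2d_vK=R$.
\end{proof}

We now prove the theorem. Set
$$\eta:=\frac{\varepsilon}{4K},\qquad T:=\left\lceil R^2\,(40/\eta)^4\right\rceil=O(|\psi|^{24}|E|^2\varepsilon^{-4}),$$
and consider the iterates with the stopping rule ignored. By Lemma \ref{lem:convert}, it suffices to find $t<2T$ such that $\by=\by(t)$ satisfies $|y_v-b_v|\le\eta$ for all $v$.

\paragraph{Some step is short.}
Let $t\ge T$ and $r(t):=\sqrt t\,\big(\by(t+1)-\by(t)\big)$. The boxes $D_t$ grow with $t$, so both $\by(t)$ and $\by(t+1)$ lie in $D_t$. The projection can therefore shorten the move of a coordinate but cannot reverse it. In other words, $r_v(t)$ lies between $0$ and $g_v(\by(t))$, whence $\langle g(\by(t)),r(t)\rangle\ge\|r(t)\|_2^2$. Since $t\ge R^2$ and $t\ge40^4$, the Hessian of $F$ on $D_t$ has norm at most $R/2+20\,t^{1/4}\le\sqrt t$. Taylor's theorem gives
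\begin{equation}\label{eq:ascent}
F(\by(t+1))-F(\by(t))~\ge~\frac{\langle g(\by(t)),r(t)\rangle}{\sqrt t}-\frac{\sqrt t}{2}\cdot\frac{\|r(t)\|_2^2}{t}~\ge~\frac{\|r(t)\|_2^2}{2\sqrt t}.
\end{equation}
The left-hand sides for $T\le t<2T$ add up to at most $R$. So one such $t$ has
\begin{equation}\label{eq:short}
\|r(t)\|_2^2~\le~2\sqrt{2T}\cdot\frac RT~\le~\left(\frac\eta2\right)^2.
\end{equation}

\paragraph{A short step is enough.}
Fix this $t$ and a node $v$, and evaluate all quantities at $\by(t)$. There are three cases.
\begin{itemize}
\item[$\circ$] The projection does not act on coordinate $v$. Then $|g_v|=|r_v|\le\eta/2$. The function $\ln\frac{x}{1-x}$ has derivative at least $4$, so \eqref{eq:g} gives $|y_v-b_v|\le\eta$.
\item[$\circ$] The projection raises coordinate $v$ to $\delta_t$. Then $g_v<0$, so by \eqref{eq:g} and $\delta_t\le\eta/2$,
$$0~<~b_v~<~y_v~=~\delta_t+|r_v|/\sqrt t~\le~\eta.$$
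\item[$\circ$] The projection lowers coordinate $v$ to $1-\delta_t$. Then in the same way $1-\eta\le y_v<b_v<1$.
\end{itemize}
In each case $|y_v-b_v|\le\eta$, and Theorem \ref{thm:main} is proved.\qed

\paragraph{Remarks.}
With a different constant in $T$, the proof applies to any starting point, any step-sizes $\Theta(t^{-1/2})$ and any non-increasing margins $\delta_t=\Theta(t^{-1/4})$ below $1/2$.

The proof also yields a point of small gradient, as that of \cite{Shin} does. The two steps above are valid for every $\eta\in(0,1)$, and $|h_v|\le2\Delta\ln K$ gives $\min\{b_v,1-b_v\}\ge K^{-2\Delta}/2$. Taking $\eta=\min\{\varepsilon,K^{-2\Delta}/2\}$ therefore excludes the last two cases. Thus $\|\nabla F(\by(t))\|_2=\|r(t)\|_2\le\varepsilon$ for some $t\le(|\psi|+2)^{O(\Delta)}n^2\varepsilon^{-4}$. Only this additional conclusion costs a factor exponential in $\Delta$.

\subsection{Modification to FPTAS}

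Suppose now that the potentials are rational. With $T$ as above, let $k:=\lceil2\log_2T\rceil=O(\log(n|\psi|/\varepsilon))$. Following \cite{Shin}, we round the iterates to $k$ bits. The analysis there uses polynomially many bits, while logarithmically many suffice here.

\medskip\noindent{\bf Algorithm B}\smallskip\hrule
\begin{itemize}
\item[1.] Start from $z_v(1)=1/2$ for all $v$, and repeat Steps 2 and 3 for $t=1,2,\dots$
\item[2.] Compute a vector $\bz(t+1)$ of multiples of $2^{-k}$ that is within $2^{-k}$, in every coordinate, of $\hat\bz(t+1):=\big[\,\bz(t)+g(\bz(t))/\sqrt t\,\big]_t$.
\item[3.] Compute rational messages within a factor $e^{\pm\varepsilon/(4\Delta)}$ of those induced by $\bz(t)$. If they form an $\varepsilon$-approximate BP fixed-point, output them and stop.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{thm:bits}
Algorithm B stops within $2T$ iterations. It uses a number of bit operations polynomial in $|\psi|$, $1/\varepsilon$ and the length of the input.
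\end{theorem}

\begin{proof}
For $t<2T$ we have $\delta_t-\delta_{t+1}\ge0.01\,T^{-5/4}\ge T^{-2}\ge2^{-k}$, so $\bz(t+1)\in D_{t+1}$. Hence \eqref{eq:ascent} holds for the exact step from $\bz(t)$ to $\hat\bz(t+1)$ whenever $T\le t<2T$. On $D_{2T}$ we have $\|g\|_1\le R+n/\delta_{2T}\le RT$, using $n\le R/2$. So each rounding lowers $F$ by at most $RT\cdot2^{-k}\le R/T$. This replaces $R$ by $2R$ in \eqref{eq:short}, whose last inequality remains true.

The three cases above and Lemma \ref{lem:convert} now give $t<2T$ for which the messages induced by $\bz(t)$ satisfy $|\ln(m_{u\to v}/m'_{u\to v})|\le\varepsilon/4$. The derivative of $\ln f_{u\to v}(x)$ with respect to $\ln x$ is a difference of two numbers in $(0,1)$. Therefore the approximation in Step 3 changes $\ln(m_{u\to v}/m'_{u\to v})$ by at most $d_u\cdot\varepsilon/(4\Delta)\le\varepsilon/4$, and the algorithm stops.

Each $\mu_{u\to v}\in[1/K,K]$ is the positive root of the quadratic equation \eqref{eq:quad}, which has rational coefficients. An iteration thus consists of rational arithmetic and $O(|E|)$ square roots and logarithms, each needed to polynomially many bits.
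\end{proof}

\section{Conclusion}

To find an approximate BP fixed-point by projected gradient steps, one need not show that the projection eventually becomes inactive. Dropping that goal shortens the proof of Shin's theorem, and it gives a fully polynomial-time approximation scheme for binary pairwise models on all graphs whenever $|\psi|$ is polynomially bounded. We have not optimized the exponents, and we have not treated the non-binary extension sketched in \cite{Shin}.

\appendix
\section{Proof of Lemma \ref{lem:convert}}\label{sec:app}

Keep the notation of Section \ref{sec:bethe}, and put
$$\nu:=\mu_{v\to u},\qquad c:=\frac{\psi_{u,v}(0,1)}{\psi_{u,v}(0,0)},\qquad
\phi(x):=\frac{(1-x)\nu+x\lambda}{(1-x)\nu+x}\quad\text{for }x\in[0,1].$$
By \eqref{eq:induced}, $\tau_{00}/\tau_{10}=(1-y_u)\nu/y_u$. So the first identity of \eqref{eq:two} gives
$$m_{u\to v}=c\,\frac{\tau_{00}+\lambda\tau_{10}}{\tau_{00}+\tau_{10}}=c\,\phi(y_u).$$
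By \eqref{eq:field}, $\frac{\psi_u(1)}{\psi_u(0)}\prod_{w\in\n(u)\setminus v}m_{w\to u}=\frac{e^{h_u}}{m_{v\to u}}=\frac{\psi_{u,v}(0,0)}{\psi_{u,v}(1,0)}\cdot\frac{e^{h_u}}{\nu}$. Substituting this into $f_{u\to v}$ gives
$$m'_{u\to v}=c\,\frac{\nu+\lambda e^{h_u}}{\nu+e^{h_u}}=c\,\phi(b_u).$$
Since $\nu$ lies between $1$ and $\lambda$, the numerator and denominator of $\phi$ are both at least $\min\{1,\lambda\}$, and
$$|(\ln\phi)'|~\le~\frac{|\lambda-\nu|+|1-\nu|}{\min\{1,\lambda\}}~=~\frac{|\lambda-1|}{\min\{1,\lambda\}}~\le~K.$$
The lemma follows from the mean value theorem.\qed

\end{document}
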